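# Sharp Comparison Inequalities for Mixing Processes and Their Shadow Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** A shadow sample of $X_1,\dots,X_n$ consists of independent random variables with the same marginal distributions. We determine how much the distribution function of a sum can change when a $\mathcal C_{p,\mathcal F}$-mixing sample is replaced by its shadow. If the mixing coefficients add up to $\varepsilon$, the largest change is of order $\varepsilon(1+p^{-1}\log(1/\varepsilon))$ for the supremum norm and $\varepsilon^{p/(p+1)}$ for the total variation norm. No moment, smoothness or Cramér-type condition is needed, and the constants depend neither on $n$ nor on $p\in[1,\infty]$. We also find the exact order for maxima of partial sums and for arbitrary increasing events. There a bound free of $n$ exists precisely when $p>1$. Under strong mixing the additional error is of order $\varepsilon\log\log n$. As applications, we obtain tail inequalities whose remainder does not depend on the deviation level, and distributional approximations for solutions of monotone estimating equations.

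## 1 Introduction

Many results for dependent data are proved by selecting well separated observations and treating them as independent. For $\beta$-mixing processes, the coupling of Berbee (1979) shows that this changes the probability of any event by at most the sum of the mixing coefficients; see also Yu (1994).

Less is available under weaker conditions. For strongly mixing variables, Volkonskii and Rozanov (1959) compared the characteristic functions of the dependent and the independent sum. However, uniformly close characteristic functions need not have uniformly close distribution functions (Dyson, 1953). The couplings of Bradley (1983), Rio (1995), Peligrad (2002) and Dedecker and Prieur (2004) make the two sums close on a given scale. Turning this into a comparison of distribution functions requires tail and anti-concentration assumptions. Recent deviation inequalities and normal approximations, such as those of Dedecker et al. (2023), Chang et al. (2024) and Jirak (2026), also place conditions on the marginal distributions.

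Yuan and Dette (2022) introduced the $\mathcal C_{p,\mathcal F}$-mixing conditions, $1\le p\le\infty$. They include strong mixing as well as the $\mathcal C$-mixing of Maume-Deschamps (2006) and Hang and Steinwart (2017). For $p=1$, Yuan and Dette bounded the Kolmogorov distance between a sum and the sum of what they call a shadow sample. They assumed geometric mixing and a Cramér-type condition, and obtained a tail inequality whose remainder is independent of the deviation level. As they observe, such remainders are usually associated with $\beta$-mixing. This suggests the following question.

> *How far can a sum be from its shadow if nothing is known except the mixing coefficients?*

We answer it for the supremum norm and the total variation norm. Section 2 introduces the coefficients and explains why the other norms considered by Yuan and Dette admit no such bound. Section 3.1 gives the exact order for sums, which does not depend on the number of summands. Section 3.2 gives the exact order for increasing events, where $p=1$ behaves differently from every $p>1$. Section 4 contains the applications, and the proofs of the theorems are in the appendix. We are not aware of an earlier bound on this Kolmogorov distance in terms of the sum of the coefficients alone, even under strong mixing.

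## 2 Mixing Coefficients and Shadow Samples

Throughout, $p\in[1,\infty]$, $1/p+1/q=1$ and $r=p/(p+1)$, with $r=1$ for $p=\infty$. The symbols $\lesssim$ and $\gtrsim$ hide universal constants only.

**Definition 2.1.** *Let $X=(X_1,\dots,X_n)$ have real components and let $\mathcal M_k=\sigma(X_1,\dots,X_k)$, with $\mathcal M_0$ trivial. Put*

$$
\begin{aligned}
a_k&=\sup_{\|f\|_\infty\le1}\big\|E[f(X_k)\mid\mathcal M_{k-1}]-Ef(X_k)\big\|_p,\\
b_k&=\sup_{t\in\mathbb R}\big\|\mathbb P(X_k\le t\mid\mathcal M_{k-1})-\mathbb P(X_k\le t)\big\|_p,
\end{aligned}
$$

*and write $a(X)=\sum_k a_k$ and $b(X)=\sum_k b_k$.*

Clearly $b_k\le a_k$. For $p=1$, $a_k$ is four times the strong mixing coefficient of $\mathcal M_{k-1}$ and $X_k$, and $b_k$ is the coefficient $\tilde\alpha$ of Dedecker and Prieur (2005). For $p=\infty$ they equal $2\phi$ and $\tilde\phi$. The coefficients $b_k$ cover many time series and dynamical systems that are not strongly mixing.

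A process $(Z_i)$ with values in a measurable space $\mathbf Z$ is $\mathcal C_{p,\mathcal F}$-mixing, with nonincreasing coefficients $C(m)$, if

$$|\operatorname{Cov}(Y,f(Z_{i+m}))|\le C(m)\|Y\|_q\|f\|$$

for all $i,m$, all $\sigma(Z_1,\dots,Z_i)$-measurable $Y\in L^q$ and all $f$ with $\|f\|<\infty$. We consider a measurable function $h:\mathbf Z\to\mathbb R$ in one of two settings.

- **(S)** The space $\mathbf Z$ and the function $h$ are arbitrary, and $\|f\|=\|f\|_\infty$.
- **(TV)** $\mathbf Z=\mathbb R$, $\|f\|=\|f\|_\infty+|f|_{TV}$, and $\mathbb R$ is a union of $R$ intervals on each of which $h$ is monotone.

**Proposition 2.2.** *Let $X_k=h(Z_{i_k})$ for $k\le N$, where $i_{k+1}-i_k\ge m$. Then $a(X)\le NC(m)$ in setting (S), and $b(X)\le(2R+1)NC(m)$ in setting (TV).*

Indeed, duality gives $\|E[f(Z_{i+m})\mid Z_1,\dots,Z_i]-Ef(Z_{i+m})\|_p\le C(m)\|f\|$. In setting (TV), the indicator of $\{h\le t\}$ has norm at most $2R+1$.

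We use the conditional quantile coupling (Major, 1978; Rio, 1995; Dedecker and Prieur, 2004). For a distribution function $F$, write $F(x,v)=F(x-)+v(F(x)-F(x-))$. If $Y\sim F$ and $T$ is an independent uniform variable, then $F(Y,T)$ is uniform and $Y=F^{-1}(F(Y,T))$ almost surely.

Let $F_k$ be the distribution function of $X_k$. Take independent uniform variables $T_k,T_k'$, independent of $X$, and let $\mathcal G_k=\sigma(X_i,T_i,T_i':i\le k)$. Define

$$
\begin{aligned}
U_k&=F_k(X_k,T_k), & G_k(t)&=\mathbb P(U_k\le t\mid\mathcal G_{k-1}),\\
U_k^*&=G_k(U_k,T_k'), & X_k^*&=F_k^{-1}(U_k^*).
\end{aligned}\tag{2.1}
$$

Then $U_k^*$ is uniform, $\mathcal G_k$-measurable and independent of $\mathcal G_{k-1}$. Hence $X^*$ is a shadow sample. For a Borel set $A\subset\mathbb R^n$ put

$$d(A)=\mathbb P\big(1_A(X)\ne1_A(X^*)\big)\ \ge\ |\mathbb P(X\in A)-\mathbb P(X^*\in A)|.$$

**Remark 2.3.** The other norms listed by Yuan and Dette (2022) use Hölder or $C^1$ semi-norms. Their coefficients alone cannot control the Kolmogorov distance. Let $X_1=X_2$ be uniform on $\{0,\delta\}$. The coefficients tend to zero with $\delta$, while $\mathbb P(X_1+X_2\le0)-\mathbb P(X_1^*+X_2^*\le0)=1/4$.

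## 3 Comparison Inequalities

For $0<\varepsilon\le1$ and $L\ge1$ define

$$
\Phi_p(\varepsilon,L)=\min\Big\{1,\ \varepsilon\Big(1+\frac1p\log\frac L\varepsilon\Big)\Big\},
\qquad
\Psi_p(\varepsilon,L)=\min\big\{1,\ (L\varepsilon)^{r}\big\}.
$$

Both functions are set to zero at $\varepsilon=0$.

### 3.1 Sums

**Theorem 3.1.** *Let $n\ge2$, $p\in[1,\infty]$ and $0<\varepsilon\le1$.*

*(i) Let $A=\{y:\sum_k h_k(y_k)\le x\}$, where $x\in\mathbb R$ and $h_1,\dots,h_n:\mathbb R\to\mathbb R$ are nondecreasing. Then*

$$a(X)\le\varepsilon\quad\Longrightarrow\quad d(A)\lesssim\Phi_p(\varepsilon,1),\tag{3.1}$$

$$b(X)\le\varepsilon\quad\Longrightarrow\quad d(A)\lesssim\Psi_p(\varepsilon,1).\tag{3.2}$$

*In particular, these bounds hold for*

$$\Delta(X)=\sup_x\Big|\mathbb P\Big(\sum_{k=1}^nX_k\le x\Big)-\mathbb P\Big(\sum_{k=1}^nX_k^*\le x\Big)\Big|.$$

*(ii) There is a bounded, nonnegative, strictly stationary sequence whose first $n$ terms satisfy $a(X)\le\varepsilon$ and $\Delta(X)\gtrsim\Phi_p(\varepsilon,1)$. There is another with $b(X)\le\varepsilon$ and $\Delta(X)\gtrsim\Psi_p(\varepsilon,1)$.*

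For $p=1$, (3.1) is a Volkonskii–Rozanov inequality for distribution functions, and the passage from characteristic functions costs exactly one logarithm. In contrast with Section 3.2 of Yuan and Dette (2022), the summands may be lattice valued, they may have no moments, and the coefficients may decay at any rate.

The harder bound is (3.2) for $p=1$. Replacing the variables one at a time and taking the worst case at each step gives $\sum_k\sqrt{b_k}$. For equal coefficients this is of order $\sqrt{n\varepsilon}$, whereas the true order is $\sqrt\varepsilon$.

### 3.2 Increasing Events

A set $A\subset\mathbb R^n$ is increasing if $y\in A$ and $y'\ge y$ coordinatewise imply $y'\in A$. Put

$$\Lambda=\min\{q,\log_2n\}.$$

**Theorem 3.2.** *Let $n\ge2$, $p\in[1,\infty]$ and $0<\varepsilon\le1$.*

*(i) For every increasing Borel set $A$,*

$$a(X)\le\varepsilon\quad\Longrightarrow\quad d(A)\lesssim\Phi_p(\varepsilon,\Lambda),\tag{3.3}$$

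$$b(X)\le\varepsilon\quad\Longrightarrow\quad d(A)\lesssim\Psi_p(\varepsilon,\Lambda).\tag{3.4}$$

*(ii) Let $\Delta_{\max}(X)$ be the Kolmogorov distance between $\max_{j\le n}\sum_{k\le j}X_k$ and $\max_{j\le n}\sum_{k\le j}X_k^*$. There is a vector with $a(X)\le\varepsilon$ and $\Delta_{\max}(X)\gtrsim\Phi_p(\varepsilon,\Lambda)$. There is another with $b(X)\le\varepsilon$ and $\Delta_{\max}(X)\gtrsim\Psi_p(\varepsilon,\Lambda)$.*

Thus one coupling serves all increasing events, as Berbee's coupling serves all events. For fixed $p>1$ we have $\Lambda\le q<\infty$, so increasing events have the same order as sums. For $p=1$ the exact orders, truncated at one, are as follows.

| | $a(X)\le\varepsilon$ | $b(X)\le\varepsilon$ |
|---|---|---|
| Sums | $\varepsilon\log(e/\varepsilon)$ | $\sqrt\varepsilon$ |
| Maxima of partial sums; increasing events | $\varepsilon\log(e/\varepsilon)+\varepsilon\log\log_2 n$ | $\sqrt{\varepsilon\log n}$ |

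In particular, the absence of $n$ in Theorem 3.1 does not follow from monotonicity alone.

## 4 Tail Bounds and Estimating Equations

Let $(Z_i)$ be $\mathcal C_{p,\mathcal F}$-mixing, and let the $Z_i^*$ be independent with the same marginals. For an integer $1\le m\le n/2$, put $I_j=\{i\le n:i\equiv j\bmod m\}$, $N=\lceil n/m\rceil$ and

$$
e_m=\begin{cases}\Phi_p\big(1\wedge NC(m),1\big)&\text{in setting (S)},\\[2pt]
\Psi_p\big(1\wedge(2R+1)NC(m),1\big)&\text{in setting (TV)}.\end{cases}
$$

The overall mean is a convex combination of the means over $I_1,\dots,I_m$. A union bound, Proposition 2.2 and Theorem 3.1 therefore give the following result.

**Corollary 4.1.** *There is a universal constant $K$ such that, for all $t\ge0$,*

$$
\mathbb P\Big(\Big|\frac1n\sum_{i=1}^nh(Z_i)\Big|>t\Big)\le\sum_{j=1}^m\mathbb P\Big(\Big|\frac1{|I_j|}\sum_{i\in I_j}h(Z_i^*)\Big|>t\Big)+Kme_m.\tag{4.1}
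$$

Any inequality for independent sums can be inserted in (4.1). For example, suppose that $Eh(Z_i)=0$ and $E|h(Z_i)|^k\le\frac12k!\,\sigma^2M^{k-2}$ for $k\ge2$. By Bernstein's inequality, the right side is at most

$$2m\exp\Big(-\frac{nt^2}{4m(\sigma^2+Mt)}\Big)+Kme_m.$$

If $C(m)\le n^{-2\delta-2}$, then $me_m\lesssim\sqrt R\,n^{-\delta}$, with $R=1$ in setting (S). When $C(m)\le e^{-cm^\gamma}$, a gap of order $(\log n)^{1/\gamma}$ suffices. In our two settings this gives an inequality of the type in Section 3.2 of Yuan and Dette (2022), without their Cramér-type condition. We do not claim that its exponential term is optimal.

The next application uses the comparison in both directions, at a point where the sum may have an atom. Let $\psi(z,\vartheta)$ be nonincreasing and right-continuous in $\vartheta$. Assume that every $\psi(\cdot,\vartheta)$ satisfies (S), or that every one satisfies (TV) with the same $R$. Define

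$$\hat\vartheta=\inf\Big\{\vartheta:\sum_{i\in I_1}\psi(Z_i,\vartheta)\le0\Big\},$$

and define $\hat\vartheta^*$ in the same way from the $Z_i^*$. Since $\{\hat\vartheta\le t\}=\{\sum_{i\in I_1}\psi(Z_i,t)\le0\}$, Theorem 3.1 applies directly.

**Corollary 4.2.** *We have $\sup_t|\mathbb P(\hat\vartheta\le t)-\mathbb P(\hat\vartheta^*\le t)|\lesssim e_m$.*

This covers sample quantiles and Huber estimators computed from the thinned sample. In setting (S) it also covers Nadaraya–Watson and local quantile estimators with nonnegative kernels, uniformly in the bandwidth.

## 5 Conclusions and Discussion

We have found the cost of replacing a sample by its shadow, up to universal constants in $n$, $p$ and $\varepsilon$, for sums and for increasing events.

Some restriction on the events is necessary. For real $Z_1,Z_2$, the sum $(Z_1,0,Z_1^2)+(0,Z_2,Z_2^2)$ lies on a paraboloid and determines $(Z_1,Z_2)$. The union of any Borel subset of the paraboloid with its open epigraph is convex. Hence the distance between this sum and its shadow over convex Borel sets is exactly the $\beta$-mixing coefficient of $Z_1$ and $Z_2$. We leave open the exact orders for smaller classes of multivariate events, such as Euclidean balls.

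## Appendix A. Proof of Main Results

We first collect the tools shared by both theorems. In the notation of (2.1), let

$$\xi_k(t)=G_k(t)-t,\qquad \nu_k(f)=E[f(U_k)\mid\mathcal G_{k-1}]-\int_0^1f .$$

Averaging $f(U_k)$ over $T_k$ gives a function of $X_k$ bounded by $\|f\|_\infty$. If $f=1_{[0,t]}$, this function is nonincreasing with values in $[0,1]$, and hence is a mixture of indicators of half-lines. Therefore

$$\|\nu_k(f)\|_p\le a_k\|f\|_\infty,\qquad\|\xi_k(t)\|_p\le b_k.\tag{A.1}$$

Moreover, $\xi_k$ is right-continuous, $\xi_k(0)=0$ almost surely, and

$$\xi_k(v)\ge\xi_k(u)-(v-u)\qquad(u\le v).\tag{A.2}$$

Call $f:[0,1]^n\to[0,1]$ *admissible* if it is continuous and nondecreasing in each coordinate. For such $f$ define

$$g_k(u)=\int f(U_1,\dots,U_{k-1},u,u_{k+1},\dots,u_n)\,du_{k+1}\cdots du_n .$$

The Stieltjes measure $\mu_k=dg_k$ is $\mathcal G_{k-1}$-measurable, has no atoms, and has mass at most one. Put

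$$\mathcal E(f)=\sum_kE\int|\xi_k|\,d\mu_k,\qquad w_k(f)=E\int_0^1\Big(g_k-\int_0^1g_k\Big)^2 .$$

The definitions of $g_k$ and $w_k$ also apply to differences of admissible functions. For admissible $f$, the covariance formula for the indicators $1\{U_k^*>s\}$ gives

$$w_k(f)=E\iint(s\wedge t)(1-s\vee t)\,\mu_k(ds)\mu_k(dt).\tag{A.3}$$

**Lemma A.1.** *Let $f,\tilde f$ be admissible and let $A$ be an increasing Borel set. Then*

$$E|f(U)-f(U^*)|\le\mathcal E(f),\tag{A.4}$$

$$\sum_kw_k(f-\tilde f)\le E|(f-\tilde f)(U^*)|+3\mathcal E(f)+3\mathcal E(\tilde f),\tag{A.5}$$

$$d(A)\le\sup\{\mathcal E(f):f\text{ admissible}\}.\tag{A.6}$$

**Proof.** Since $U_k=G_k^{-1}(U_k^*)$, the events $\{U_k\le t\}$ and $\{U_k^*\le t\}$ differ with conditional probability $|\xi_k(t)|$ given $\mathcal G_{k-1}$. Thus

$$E|g_k(U_k)-g_k(U_k^*)|=E\int|\xi_k|\,d\mu_k.\tag{A.7}$$

Let $U^{(k)}=(U_1,\dots,U_k,U_{k+1}^*,\dots,U_n^*)$. The sign of $f(U^{(k)})-f(U^{(k-1)})$, when nonzero, is that of $U_k-U_k^*$, which is $\mathcal G_k$-measurable. The later coordinates are independent of $\mathcal G_k$. Hence $E|f(U^{(k)})-f(U^{(k-1)})|$ equals (A.7), and (A.4) follows by summation.

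Let $\psi=f-\tilde f$, $\psi_k=g_k-\tilde g_k$, $M_k=\psi_k(U_k)$ and $M_0=\int\psi$. Then $\int_0^1\psi_k=M_{k-1}$ and $M_n=\psi(U)$. Since $|\psi_k|\le1$,

$$w_k(\psi)=E\psi_k(U_k^*)^2-EM_{k-1}^2\le EM_k^2-EM_{k-1}^2+2E\int|\xi_k|\,d(\mu_k+\tilde\mu_k).$$

Sum over $k$, use $EM_n^2\le E|\psi(U)|$, and apply (A.4) to $f$ and $\tilde f$. This gives (A.5).

Finally, let $A'=\{u\in(0,1)^n:(F_k^{-1}(u_k))_k\in A\}$, which is increasing. We may assume that it is nonempty. Choose compact sets $\emptyset\ne K_1\subset A'$ and $K_0\subset(0,1)^n\setminus A'$ whose union has probability at least $1-\delta$ under the laws of both $U$ and $U^*$. The function $D(u)=\min_{v\in K_1}\max_i(v_i-u_i)^+$ is continuous and nonincreasing. It vanishes on $K_1$ and is positive on $K_0$. For large $L$, the admissible function $(1-LD)^+$ therefore equals $1_{A'}$ on $K_0\cup K_1$. Apply (A.4) and let $\delta\to0$. $\square$

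If $p=\infty$, then almost surely $|\xi_k(t)|\le b_k$ for all $t$, so (A.6) gives $d(A)\le b(X)$. This proves all four upper bounds in that case, because the set in Theorem 3.1 has an increasing complement. For the upper bounds we assume from now on that $p<\infty$. We write $I=[s_I,t_I]$ for a subinterval of $[0,1]$.

**Lemma A.2.** *For every deterministic interval $I$,*

$$E\int_I|\xi_k|\,d\mu_k\le E\big[(|\xi_k(s_I)|+|\xi_k(t_I)|)\mu_k(I)\big]+2b_k^r|I|^{1-r}\|\mu_k(I)\|_{1/r}.$$

**Proof.** Let $R_I=((p+1)\int_I|\xi_k(u)|^p\,du)^{1/(p+1)}$. Suppose that $\xi_k(u)=y>0$ for some $u\in I$, and put $z=\min\{y,t_I-u\}$. By (A.2), we have $z\le R_I$ and $y\le z+|\xi_k(t_I)|$. Negative values are treated in the same way, moving to the left. Hence

$$\sup_I|\xi_k|\le|\xi_k(s_I)|+|\xi_k(t_I)|+R_I.$$

By (A.1), $\|R_I\|_{p+1}\le2b_k^r|I|^{1-r}$. Hölder's inequality completes the proof. $\square$

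The next lemma combines random signs with chaining. This is the method behind the Rademacher–Menshov inequality and bounds for triangular truncation (Kwapień and Pełczyński, 1970). Rio (2017, Chapter 7) uses it under strong mixing. Here the depth of the chain depends on $\mu_k$.

**Lemma A.3.** *For deterministic points $t_1,\dots,t_N\in[0,1]$,*

$$E\max_i|\xi_k(t_i)|\lesssim a_k(1+\log N).\tag{A.8}$$

*For a finite deterministic family $\mathcal P$ of non-overlapping intervals and $0<\delta\le1$,*

$$E\sum_{I\in\mathcal P}\int_I|\xi_k-\xi_k(s_I)|\,d\mu_k\lesssim a_k\Big(1+\frac1p\log\frac1\delta\Big)+\delta\sum_{I\in\mathcal P}|I|\,E\mu_k(I)^2.\tag{A.9}$$

**Proof.** Write $\nu_k(D)=\nu_k(1_D)$, so that $\nu_k((s,t])=\xi_k(t)-\xi_k(s)$. For disjoint half-open intervals $D_i$, apply (A.1) to $\sum_i\pm1_{D_i}$ with independent random signs. Khintchine's inequality $(\sum x_i^2)^{1/2}\lesssim E|\sum\pm x_i|$ and Minkowski's inequality give

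$$\Big\|\Big(\sum_i\nu_k(D_i)^2\Big)^{1/2}\Big\|_p\lesssim a_k.\tag{A.10}$$

For (A.8), order the points and put $t_0=0$. Each $(0,t_i]$ is a disjoint union of intervals $(t_{j2^l},t_{(j+1)2^l}]$, with at most one for each $0\le l\le\log_2N$. Apply (A.10) for each $l$.

For (A.9), let $m=\lceil e^p\rceil\le4^p$ and $\sigma=\max\{p,2\}$. Divide each $I$ into $m^j$ equal half-open cells of generation $j\ge0$. For a cell $D$ and $1\le i\le m$, let $D^i$ be the union of its first $i$ children. Let $Y_{I,j}$ be the maximum of $|\nu_k(D^i)|$ over $i$ and over the cells $D\subset I$ of generation $j$. Then

$$Y_j:=\Big(\sum_IY_{I,j}^\sigma\Big)^{1/\sigma}\le\Big(\sum_{i=1}^m\Big(\sum_D\nu_k(D^i)^2\Big)^{p/2}\Big)^{1/p},$$

where $D$ runs over all cells of generation $j$. By (A.10), $EY_j\lesssim m^{1/p}a_k\lesssim a_k$.

Intervals with $\mu_k(I)=0$ contribute nothing. For the others, let $j_I$ be the smallest positive integer with $m^{-j_I}\le\delta\mu_k(I)$. Chain to the endpoints of generation $j_I$ and use (A.2) between them. This gives

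$$\sup_I|\xi_k-\xi_k(s_I)|\le\sum_{j<j_I}Y_{I,j}+\delta|I|\mu_k(I).$$

If $j<j_I$, then $\mu_k(I)\le\tau_j:=\min\{1,m^{-j}/\delta\}$. Since $\sum_I\mu_k(I)\le1$, Hölder's inequality yields

$$\sum_{I:\,j_I>j}\mu_k(I)Y_{I,j}\le\tau_j^{1/\sigma}Y_j.$$

Finally, $m\ge e^p$ and $m^{1/\sigma}\ge e^{1/2}$, so $\sum_j\tau_j^{1/\sigma}\lesssim1+p^{-1}\log(1/\delta)$. $\square$

We also need a partition $\mathcal D(\theta)$ of $[0,1]$, defined for $\theta>0$. Let $t_*$ be the smallest of the numbers $1/2,1/4,\dots$ that is at least $\min\{\theta,1/2\}$. The partition consists of:

- the two *end intervals* $[0,t_*]$ and $[1-t_*,1]$, each of length at most $2\theta$;
- for each $l\ge0$ with $t=2^lt_*\le1/4$, the two *blocks of level $l$*, namely $[t,2t]$ and $[1-2t,1-t]$, each of length $t\ge2^l\theta$.

### Proof of Theorem 3.1

**Step 1 (reduction and choice of scales).** After composing with $F_k^{-1}$, we regard $h_k$ as a nondecreasing function on $(0,1)$. Put $S=\sum h_k(U_k)$, $S^*=\sum h_k(U_k^*)$ and

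$$J=\lceil2\log_2(2/\varepsilon)\rceil .$$

By appending independent coordinates with $h_k=0$, we may assume that $n>2^J$.

We may also assume that every $h_k$ is continuous and strictly increasing on $[0,1]$. Indeed, a general $h_k$ is an almost everywhere limit of such functions, and both sums then converge almost surely. Fatou's lemma transfers a bound that is uniform in $x$ to $\mathbb P(S<x<S^*)$. Applying that bound at $x+1/i$ and letting $i\to\infty$ transfers it to $\mathbb P(S\le x<S^*)$. The same holds with $S$ and $S^*$ interchanged. After a shift, $h_k(1/2)=0$.

By continuity, there are $\lambda_0>\dots>\lambda_J>0$ such that

$$c_{k,j}:=\mathbb P(|h_k(U_k)|>\lambda_j)\quad\text{satisfy}\quad\sum_kc_{k,j}=2^j.$$

Note that

$$|h_k(u)|\le\lambda_j\quad\text{whenever}\quad\min\{u,1-u\}\ge c_{k,j}.\tag{A.11}$$

Let $Q(Y,\lambda)=\sup_x\mathbb P(x\le Y\le x+\lambda)$. The Kolmogorov–Rogozin inequality (Petrov, 1975, Chapter III) states that, for independent $Y_k$,

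$$Q\Big(\sum_kY_k,\lambda\Big)\lesssim\Big(\sum_k(1-Q(Y_k,\lambda))\Big)^{-1/2}.$$

A closed interval of length $\lambda_j$ either lies in $[-\lambda_j,\lambda_j]$ or misses the median $0$. Hence $1-Q(h_k(U_k^*),\lambda_j)\ge c_{k,j}/2$, and

$$Q(S^*,\lambda_j)\lesssim2^{-j/2}.\tag{A.12}$$

Let $\mathcal L$ be the class of functions $f(u)=\varphi(\sum h_k(u_k))$, where $\varphi:\mathbb R\to[0,1]$ is nondecreasing and $\lambda_J^{-1}$-Lipschitz. Put $\mathcal E=\sup_{f\in\mathcal L}\mathcal E(f)\le n$. Apply (A.4) to the functions $\varphi$ that rise linearly from $0$ to $1$ on $[x-\lambda_J,x]$ and on $[x,x+\lambda_J]$. We obtain

$$d(A)\le2\mathcal E+2Q(S^*,\lambda_J)\lesssim\mathcal E+\varepsilon.\tag{A.13}$$

Fix $f\in\mathcal L$. Then $g_k=\Gamma_k\circ h_k$ for a random, bounded, nondecreasing, $\lambda_J^{-1}$-Lipschitz function $\Gamma_k$. On $O_k=\{|h_k|\le\lambda_J\}$, the measure $\mu_k$ is dominated by the deterministic measure $dh_k/\lambda_J$, which has mass at most two there. Consequently,

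$$E\int_{O_k}|\xi_k|\,d\mu_k\le2b_k.\tag{A.14}$$

**Step 2 (proof of (3.1)).** The complement of $O_k$ consists of at most two intervals, of total length $c_{k,J}$. Apply (A.9) to their closures with $\delta=2^{-J}\varepsilon\ge\varepsilon^3/8$. The values of $\xi_k$ at their left endpoints contribute at most $2a_k$. Together with (A.14), this gives

$$\mathcal E\lesssim\varepsilon\big(1+p^{-1}\log(1/\varepsilon)\big)+\delta2^J.$$

Since $\delta2^J=\varepsilon$, (3.1) follows from (A.13).

**Step 3 (a finer partition).** Assume now that $b(X)\le\varepsilon$. For coordinate $k$ use $\mathcal D(\theta_k)$, where

$$\theta_k=\frac1n+2\sum_{j=0}^J4^{-j}c_{k,j},\qquad\sum_k\theta_k\le5.$$

A block $B$ of length $t$ satisfies $t\ge\theta_k\ge2c_{k,0}$. Its *rank* is the largest $j\le J$ with $c_{k,j}\le t/2$. For $B=[t,2t]$ put $B^+=[t/2,3t]$, and use the mirror image for blocks in the right half. By (A.11), $|h_k|\le\lambda_j$ on $B^+$ if $B$ has rank $j$. In particular, blocks of rank $J$ lie in $O_k$.

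A block of rank $j<J$ satisfies

$$\theta_k\le t<2c_{k,j+1}\le4^{j+1}\theta_k,$$

so there are at most $4(j+1)$ such blocks. Divide each of them into $L_j=2(j+1)^6$ equal cells. Let $\mathcal P_k$ consist of these cells, for all $j<J$, and the two end intervals. Then $|\mathcal P_k|\lesssim J^8$, and $\mathcal P_k$ covers the complement of $O_k$. Define

$$H_k=\sum_{I\in\mathcal P_k}|I|^{1/2}\|\mu_k(I)\|_2 .$$

**Step 4 (bound for $\sum_kH_k^2$).** For $j<J$, let $\ell_j(z)=(2\lambda_j)^{-1}e^{-|z|/\lambda_j}$, and let $f_j\in\mathcal L$ correspond to $\varphi*\ell_j$. We have

$$E|\varphi(S^*+z)-\varphi(S^*)|\le Q(S^*,|z|)\le(1+|z|/\lambda_j)\,Q(S^*,\lambda_j).$$

Integrating against $\ell_j$ gives $E|(f-f_j)(U^*)|\lesssim2^{-j/2}$. Hence (A.5) yields

$$\sum_kw_k(f_j)\lesssim1+\mathcal E,\qquad\sum_kw_k(f-f_j)\lesssim2^{-j/2}+\mathcal E.\tag{A.15}$$

Fix $k$ and a block $B$ of rank $j$ and length $t$. Let $\tilde g_k$ and $\tilde\mu_k$ belong to $f_j$, and put $\rho=g_k-\tilde g_k-\int_0^1(g_k-\tilde g_k)$. For a cell $I\subset B$, let $I^-$ and $I^+$ be the adjacent intervals of the same length, and let $\hat I=I^-\cup I\cup I^+\subset B^+$.

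Since $g_k$ is nondecreasing, $\mu_k(I)$ is at most the average of $g_k$ over $I^+$ minus its average over $I^-$. Therefore

$$|I|^{1/2}\mu_k(I)\le|I|^{1/2}\tilde\mu_k(\hat I)+\Big(\int_{I^-}\rho^2\Big)^{1/2}+\Big(\int_{I^+}\rho^2\Big)^{1/2}.\tag{A.16}$$

Now $\tilde g_k=(\Gamma_k*\ell_j)\circ h_k$. The derivative $(\Gamma_k*\ell_j)'(y)=\int\ell_j(y-z)\,d\Gamma_k(z)$ varies by a factor of at most $e^2$ on $[-\lambda_j,\lambda_j]$. Thus

$$\tilde\mu_k(\hat I)\le e^2\,\frac{|h_k(\hat I)|}{|h_k(B^+)|}\,\tilde\mu_k(B^+).$$

These ratios of lengths are deterministic, and their sum over $I\subset B$ is at most three. By (A.3), we also have $(t/8)E\tilde\mu_k(B^+)^2\le w_k(f_j)$.

Take $L^2$-norms in (A.16) and sum over the cells. For the last two terms use the Cauchy–Schwarz inequality and $E\int_0^1\rho^2=w_k(f-f_j)$. The result is

$$\sum_{I\subset B}|I|^{1/2}\|\mu_k(I)\|_2\lesssim\big(w_k(f_j)/L_j\big)^{1/2}+\big(L_jw_k(f-f_j)\big)^{1/2}.$$

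The end intervals contribute at most $2\sqrt{2\theta_k}$ to $H_k$. Minkowski's inequality and (A.15) now give

$$
\begin{aligned}
\Big(\sum_kH_k^2\Big)^{1/2}&\lesssim1+\sum_{j<J}\Big[\frac{(1+\mathcal E)^{1/2}}{(j+1)^2}+(j+1)^4(2^{-j/2}+\mathcal E)^{1/2}\Big]\\
&\lesssim1+J^5\mathcal E^{1/2}.
\end{aligned}\tag{A.17}
$$

**Step 5 (proof of (3.2)).** Apply Lemma A.2 to every $I\in\mathcal P_k$. The endpoint terms add up to at most twice the expected maximum of $|\xi_k|$ over the endpoints. By (A.1), this is $\lesssim J^{8/p}b_k$.

For the other terms, use $\|Y\|_{1/r}\le\|Y\|_2^{2(1-r)}\|Y\|_1^{2r-1}$. Since $\sum_IE\mu_k(I)\le1$, Hölder's inequality gives

$$\sum_{I\in\mathcal P_k}|I|^{1-r}\|\mu_k(I)\|_{1/r}\le H_k^{2(1-r)}.$$

A second application gives $\sum_kb_k^rH_k^{2(1-r)}\le\varepsilon^r(\sum_kH_k^2)^{1-r}$. Add (A.14), insert (A.17), and take the supremum over $f\in\mathcal L$. Because $(1-r)/r=1/p$, we obtain

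$$\mathcal E\lesssim\varepsilon J^{8/p}+\varepsilon^r+(\varepsilon J^{10/p})^r\,\mathcal E^{1-r}.$$

As $\mathcal E$ is finite and $r\ge1/2$, it follows that $\mathcal E\lesssim\varepsilon^r+\varepsilon J^{10/p}$. Finally, $J^{10}\lesssim\varepsilon^{-1/2}$ and $1-1/(2p)\ge r$. Hence $\mathcal E\lesssim\varepsilon^r$, and (A.13) proves (3.2).

**Step 6 (lower bounds).** Here $p=\infty$ is allowed. Let $\kappa$ be a $1$-periodic function with mean zero and $|\kappa|\le1$. Let $(Y_i)_{i\ge0}$ be the stationary Markov chain on $[0,1]$ with uniform marginals and transition density $1+\kappa(y+z)$. Take independent Bernoulli variables $\beta_k$ with mean $1/n$, independent of the chain. Put

$$N_k=\beta_1+\dots+\beta_k,\qquad X_k=\beta_k(3+Y_{N_k}).$$

The pairs $(\beta_k,Y_{N_k})$ form a stationary Markov chain, so $(X_k)$ is strictly stationary. The choice $\kappa=0$ gives the law of its shadow.

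Write $\mathcal Kf(y)=\int_0^1\kappa(y+z)f(z)\,dz$. Given the earlier pairs, the centered conditional expectation of $f(X_k)$ is $n^{-1}\mathcal K[f(3+\cdot)](Y_{N_{k-1}})$. Thus

$$a(X)\le\sup_{\|f\|_\infty\le1}\|\mathcal Kf\|_p,\qquad b(X)\le\sup_t\|\mathcal K1_{[0,t]}\|_p.$$

The event $\sum_{k\le n}X_k\le7$ occurs if $N_n\le1$ and fails if $N_n\ge3$. If $N_n=2$, it means $Y_1+Y_2\le1$. Since $\mathbb P(N_n=2)=\frac12(1-1/n)^{n-1}\ge1/(2e)$,

$$\Delta(X)\ge\frac1{2e}\Big|\int_0^1t\kappa(t)\,dt\Big|.\tag{A.18}$$

For the coefficients $b_k$, take $\kappa=1_{(1-\delta,1)}-1_{(0,\delta)}$ on $[0,1)$, with $\delta=(\varepsilon/4)^r\le1/2$. This function has a periodic primitive that is bounded by $\delta$ and supported on a set of measure $2\delta$ per period. Hence $b(X)\le2\delta(2\delta)^{1/p}\le\varepsilon$. The integral in (A.18) equals $\delta(1-\delta)\gtrsim\varepsilon^r$.

For the coefficients $a_k$, take the conjugate Dirichlet kernel $\kappa(t)=\eta\sum_{j=1}^m\sin(2\pi jt)$, with $m\eta\le1$. Then (A.18) gives $\Delta(X)\gtrsim\eta\sum_{j\le m}1/j$. The choice $m=1$, $\eta=\varepsilon$ yields $a(X)\le\varepsilon$ and $\Delta(X)\gtrsim\varepsilon$.

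Now let $p<\infty$. By M. Riesz's theorem (Zygmund, 1959, Chapter VII), projection onto any interval of frequencies has norm $\lesssim s$ on $L^s[0,1]$ for $2\le s<\infty$. Taking $s=2p$, we get $a(X)\le K_0p\eta$ for a universal $K_0\ge1$. The choice $\eta=\varepsilon/(K_0p)$, $m=\lfloor1/\eta\rfloor$ yields $\Delta(X)\gtrsim\varepsilon p^{-1}\log(1/\varepsilon)$. The better of the two choices proves (ii). $\square$

### Proof of Theorem 3.2

**Step 1 (variance and endpoint terms).** By (A.6), it suffices for (i) to bound $\mathcal E=\mathcal E(f)\le n$ for an admissible $f$. Under either hypothesis $b(X)\le\varepsilon$. Put

$$W=1+3\mathcal E,\qquad\theta_k=b_k/\varepsilon+1/n,\qquad\text{so that}\quad\sum_k\theta_k\le2.$$

Use $\mathcal D(\theta_k)$ for coordinate $k$. All levels satisfy $l\le\log_2n-2$. Hence, summing over the levels that occur,

$$\sum_l2^{-l/(2q)}\lesssim\Lambda.\tag{A.19}$$

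For a block $B$ put $\omega_{k,B}=|B|\,E\mu_k(B)^2$. By (A.3), and by (A.5) with $\tilde f=0$,

$$\sum_{k,B}\omega_{k,B}\le2\sum_kw_k(f)\le2W.\tag{A.20}$$

Let $\Xi_l$ be the sum of $E[(|\xi_k(s_B)|+|\xi_k(t_B)|)\mu_k(B)]$ over all $k$ and all blocks $B$ of level $l$. With $\bar q=\max\{q,2\}$,

$$\|\mu_k(B)\|_q\le\big(E\mu_k(B)^2\big)^{1/\bar q}\le\big(\omega_{k,B}/(2^l\theta_k)\big)^{1/\bar q},$$

where the bounds are read as $1$ if $q=\infty$. Using $b_k\le\varepsilon\theta_k$, Hölder's inequality and (A.20), we find

$$\Xi_l\le2\varepsilon\,2^{-l/\bar q}\sum_k\sum_{B\text{ of level }l}\theta_k^{1-1/\bar q}\omega_{k,B}^{1/\bar q}\lesssim\varepsilon\,2^{-l/(2q)}\sqrt W.\tag{A.21}$$

**Step 2 (proof of (3.3)).** Apply (A.9) to $\mathcal D(\theta_k)$ with $\delta=\varepsilon$, and sum over $k$. By (A.20),

$$\mathcal E\lesssim\varepsilon\big(1+p^{-1}\log(1/\varepsilon)\big)+\varepsilon W+\sum_k\sum_{I\in\mathcal D(\theta_k)}E\big[|\xi_k(s_I)|\mu_k(I)\big].$$

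By (A.8), the end intervals and the blocks of level $l<\Lambda^2$ contribute $\lesssim\varepsilon(1+\log\Lambda)$ to the last sum. If $\Lambda=\log_2n$, there are no further blocks. Otherwise $\Lambda=q$, and (A.21) gives

$$\sum_{l\ge q^2}\Xi_l\lesssim\varepsilon q2^{-q/2}\sqrt W\lesssim\varepsilon W.$$

Since $\Lambda\le q$, we have $\log\Lambda\le1+p^{-1}\log\Lambda$. Altogether,

$$\mathcal E\lesssim\varepsilon\big(1+p^{-1}\log(\Lambda/\varepsilon)\big)+\varepsilon\mathcal E.$$

If $\varepsilon$ is below a universal constant, the last term can be absorbed in the left side. Otherwise (3.3) follows from $d(A)\le1$.

**Step 3 (proof of (3.4)).** We may assume that $\Lambda\varepsilon\le1$. Apply Lemma A.2 to every interval of $\mathcal D(\theta_k)$. The end intervals contribute $\lesssim\sum_k(b_k+\varepsilon^r\theta_k)\lesssim\varepsilon^r$. By (A.19) and (A.21), the endpoints of the blocks contribute $\lesssim\varepsilon\Lambda\sqrt W$.

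Since $1/r\le2$ and $r-1/2\ge1/(4q)$, a block of level $l$ satisfies

$$b_k^r|B|^{1-r}\|\mu_k(B)\|_{1/r}\le(\varepsilon\theta_k)^r|B|^{1/2-r}\omega_{k,B}^{1/2}\le\varepsilon^r2^{-l/(4q)}(\theta_k\omega_{k,B})^{1/2}.$$

By the Cauchy–Schwarz inequality, (A.19) and (A.20), these terms add up to $\lesssim\varepsilon^r\sqrt{\Lambda W}$. Both $\varepsilon\Lambda$ and $\varepsilon^r\sqrt\Lambda$ are at most $(\Lambda\varepsilon)^r$. Therefore

$$\mathcal E\lesssim(\Lambda\varepsilon)^r\sqrt{1+3\mathcal E}.$$

This gives first $\mathcal E\lesssim1$ and then $\mathcal E\lesssim(\Lambda\varepsilon)^r$.

**Step 4 (construction for the lower bounds).** The examples in Theorem 3.1(ii) are nonnegative, so for them $\Delta_{\max}=\Delta$. They prove (ii) when $\Lambda<12$. Assume that $\Lambda\ge12$ and put

$$N=\lfloor\Lambda/6\rfloor,\qquad M=\lfloor n/2\rfloor,\qquad\zeta=2^{-3N}.$$

Then $M\ge1/\zeta$ and $\zeta^{-1/q}\le\sqrt2$. Let $m\ge1$ be an integer and let $0<\eta\le1/(4NM)$. Define independent variables $V$ and $Y^0$ by

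$$\mathbb P(V=v)=\frac{2^{\lceil v/m\rceil}\zeta}{m},\qquad\mathbb P(Y^0=v)=\frac{2^{-\lceil v/m\rceil}\eta}{\zeta m}\qquad(1\le v\le Nm).$$

The remaining masses, each at least $1/2$, are placed at $V=Nm+1$ and $Y^0=0$. Then

$$\mathbb P(Y^0\ge V)\le2N\eta\le\frac1{2M},\qquad\mathbb P(Y^0=V)=\frac{N\eta}m.\tag{A.22}$$

In Steps 5 and 6 we construct a pair $(V,Y)$ in which $Y$ is bounded and takes values in $\frac12\mathbb Z$. Given independent copies $(V_l,Y_l)$, $l\le M$, set

$$X_{2l-1}=-D^lV_l,\qquad X_{2l}=D^l(Y_l+1/4),$$

and set $X_n=0$ if $n$ is odd. For sufficiently large $D$, the partial sum up to $2l-1$ is negative, and the partial sum up to $2l$ is positive exactly when $Y_l\ge V_l$. The same holds for the shadow.

Let $\varrho$ and $\varrho^*$ be the probabilities of $\{Y\ge V\}$ under the joint law and under the product of its marginals. In both constructions the smaller of them is at most $1/(2M)$, by (A.22). Hence

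$$\Delta_{\max}(X)\ge|(1-\varrho)^M-(1-\varrho^*)^M|\ge\tfrac12\big(1-e^{-M|\varrho-\varrho^*|}\big).\tag{A.23}$$

Moreover, $a(X)$ and $b(X)$ are $M$ times the corresponding coefficients of the pair.

**Step 5 (sharpness of (3.3)).** Take $m=1$ and $\eta=\varepsilon/(18NM)$. The law of $(V,Y)$ is the law of $(V,Y^0)$ plus the signed measure

$$\eta\sum_{i,j=1}^N\frac{(\delta_i-\delta_{N+1})\otimes(\delta_j-\delta_0)}{j-i+1/2},$$

where $\delta_i$ is the unit mass at $i$. This perturbation has zero marginals. It is positive at $(i,j)$ for $1\le i\le j\le N$. The following bounds, which use $\eta\le\zeta/(4N)$, show that the sum is nonnegative at the other points.

| Point | Product mass at least | Perturbation at least |
|---|---|---|
| $(i,j)$, $j<i$ | $2\eta$ | $-2\eta$ |
| $(i,0)$ | $\zeta$ | $-\zeta/2$ |
| $(N+1,j)$ | $2^{2N-1}\eta$ | $-2N\eta$ |
| $(N+1,0)$ | $1/4$ | $-N\zeta/2$ |

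The Hilbert matrix $((j-i+1/2)^{-1})_{i,j\in\mathbb Z}$ has norm $\pi$ on $\ell^2$, since its Fourier multiplier has constant modulus $\pi$. For $\|f\|_\infty\le1$, duality therefore shows that $F=E[f(Y)\mid V]-Ef(Y)$ satisfies $\|F\|_1\le4\pi N\eta$. Every atom of $V$ has mass at least $\zeta$, so

$$\|F\|_p\le\zeta^{-1/q}\|F\|_1\le18N\eta.$$

Thus $a(X)\le\varepsilon$. On the other hand,

$$M(\varrho-\varrho^*)=M\eta\sum_{1\le i\le j\le N}\frac1{j-i+1/2}\gtrsim\varepsilon\log\Lambda.$$

By (A.23), $\Delta_{\max}(X)\gtrsim\min\{1,\varepsilon\log\Lambda\}$. Since $\Phi_p(\varepsilon,\Lambda)\le\Phi_p(\varepsilon,1)+\min\{1,\varepsilon\log\Lambda\}$, either this example or the one from Theorem 3.1 has the required order.

**Step 6 (sharpness of (3.4)).** Take $\eta=1/(4NM)$, $m=\lceil(N\varepsilon)^{-r}\rceil$ and $Y=Y^0-\frac12\,1\{Y^0=V\}$. The difference $\mathbb P(Y\le t\mid V)-\mathbb P(Y\le t)$ vanishes unless $t\in[v-1/2,v)$ for some $1\le v\le Nm$. In that case it equals $\mathbb P(Y^0=v)(1\{V=v\}-\mathbb P(V=v))$, whose $L^p$-norm is at most

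$$2\,\mathbb P(Y^0=v)\,\mathbb P(V=v)^{1/p}=\frac{2\eta}{m^2}\,\mathbb P(V=v)^{-1/q}\le3\eta m^{-1/r}.$$

Hence $b(X)\le3M\eta m^{-1/r}\le\varepsilon$. Furthermore, $\varrho=\mathbb P(Y^0>V)$ and

$$\varrho^*-\varrho=\sum_{v=1}^{Nm}\mathbb P(Y^0=v)\,\mathbb P(V=v)\big(1-\mathbb P(V=v)\big)\ge\frac{N\eta}{2m}.$$

By (A.23), $\Delta_{\max}(X)\gtrsim1/m\gtrsim\Psi_p(\varepsilon,\Lambda)$. $\square$
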